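# Two Conformal Symplectic Blocks Follow Dissipative Hamiltonian Trajectories over Any Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Yaguchi proved that their CoSynFlow architecture approximates the flow of one dissipative Hamiltonian system, at a depth that depends on the system, the horizon and the accuracy. We show that with two or more degrees of freedom, two blocks suffice outside an arbitrarily thin set. One parameter vector follows entire trajectories, uniformly in time, for a whole compact family of systems. The exceptional set is a neighborhood of finitely many hyperplanes, and the error on it stays bounded as it shrinks. Hence the worst-in-time error can be made arbitrarily small in mean square for every data distribution. One block is not enough, and with one degree of freedom no fixed depth is enough. Further blocks, in a number independent of the horizon, remove the exceptional set on any prescribed initial time interval.

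## 1 Introduction

Networks composed of gradient shears and momentum scalings reproduce the geometry of damped Hamiltonian dynamics exactly. A shear reads only half of the variables, so it is natural to ask how many shears are needed to learn a flow.

For CoSynFlow, Theorem 2 of Xu and Yaguchi [1] gives a qualitative answer. Given a $C^2$ Hamiltonian, a compact set of initial conditions, a horizon $T$ and a tolerance $\varepsilon$, some depth $L$ achieves error below $\varepsilon$ at all times up to $T$. This leaves three questions. The proof uses more blocks as $T$ grows or $\varepsilon$ shrinks, and it does not say whether width can replace them. The theorem concerns one system, although the architecture is designed for families. Finally, no lower bound on $L$ is given.

Our construction does not step through time. It cuts phase space into small cubes, gives each cube an address in the first block, and delivers it to its destination in the second. The main difficulty is the supremum over time. As time advances, the cubes must be rearranged continuously, and no cube may leave its trajectory even briefly. We show that this is possible exactly when the number $d$ of degrees of freedom is at least two.

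The contributions are these:

- **Depth two for every horizon and accuracy.** For $d\ge2$, two blocks follow all trajectories of a compact family of systems outside an arbitrarily thin set that does not depend on time (Theorem 1 and Corollary 1).
- **An extension of the uniform theorem.** For $d\ge2$, the estimate of [1] holds for the whole family on an initial interval. At the same depth it continues to any later horizon outside such a thin set (Theorem 2).
- **Optimality.** One block fails for every smooth mechanical system with a non-quadratic potential. For $d=1$, two trajectories already force the depth to grow linearly with the horizon (Theorem 3).

We do not prove that a fixed depth suffices in the supremum norm over an arbitrary compact set. We also give no bounds on widths or weights.

## 2 Related Work

**Universality of Shear Networks.** Turaev's density theorem [2] underlies the approximation results for SympNets [3] and SympFlow [4], and their conformal versions [1, 5]. Berger and Turaev [6] treat compact families of Hamiltonian maps, and Tapley [7] splits Hamiltonians into ridge functions. The first step of our proof of Theorem 2 follows these two works. In all of them the constructed depth grows with the accuracy. He [8] reports experiments in which widening a shear network does not reduce its error. Our results show that, from two blocks on, depth places no lower limit on the mean square error.

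**Permutations of Cubes.** Approximating a volume-preserving map by a permutation of cubes through Hall's theorem is due to Lax [9]. Katok [10] moved cubes by Hamiltonian maps. Measure-preserving maps are approximated in $L^p$ by networks of growing depth in [11, 12]. Storing an address in one coordinate for a later shear to read is also a known device. It appears in factorizations of permutations of the plane into boundedly many slides [13, 14] and in universality proofs for coupling flows [15, 16]. These works approximate a map or a distribution. They do not follow individual trajectories uniformly in time at a fixed depth.

**The Role of the Dimension.** Shnirelman [17] used motions of cubes to show that incompressible flows are flexible in dimension at least three. In the plane, the winding of pairs of points is a standard obstruction [18], and we use it in Theorem 3(b).

## 3 Preliminaries and Problem Setting

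### 3.1 Families of Dissipative Systems

We write $z=(q,p)\in\mathbb R^{2d}$ and use the maximum norm. A *system* is a pair $s=(H,\gamma)$ with $H\in C^2(\mathbb R^{2d})$ and $\gamma\le0$. Its flow $\varphi_s^t$ solves
$$\dot q=\nabla_pH,\qquad \dot p=-\nabla_qH+\gamma p .$$

Fix a compact set $K\subset\mathbb R^{2d}$ and a compact set $\mathcal S$ of systems, where Hamiltonians carry the topology of $C^2$ convergence on compact sets. A *horizon* is a time $T>0$ such that all trajectories from $K$ exist on $[0,T]$ for all $s\in\mathcal S$. For one system, this is the hypothesis of [1, Theorem 2]. By continuous dependence, the flow is jointly continuous on $K_1\times[0,T]\times\mathcal S$ for some compact neighborhood $K_1$ of $K$.

Let $C_\kappa(q,p)=(q,\kappa p)$. As observed in [1],
$$\psi_s^t:=C_{e^{-\gamma t}}\circ\varphi_s^t \tag{1}$$
is the flow of the Hamiltonian $e^{-\gamma t}H(q,e^{\gamma t}p)$. In particular it preserves volume.

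Fix a dense sequence of sensor points $\zeta_1,\zeta_2,\ldots$ in $\mathbb R^{2d}$. The network sees a system through the descriptor
$$\xi(s)=(H(\zeta_1),\ldots,H(\zeta_m),\gamma)\in\mathbb R^{m+1}.$$

### 3.2 The Architecture

For scalar potentials $f,g$ on $\mathbb R^d$, put
$$P_f(q,p)=(q,p+\nabla f(q)),\quad Q_g(q,p)=(q+\nabla g(p),p),\quad W(f,g)=P_f\circ Q_g\circ P_f .$$
A CoSynFlow $\widehat\Phi^t_\theta$ of depth $L$ is the composition of the blocks
$$C_{e^{\gamma t\alpha_\ell/2}}\circ W\big(-\tfrac t2\widetilde A_\ell,\ t\widetilde B_\ell\big)\circ C_{e^{\gamma t\alpha_\ell/2}},\qquad \ell=1,\ldots,L,$$
where $\sum_\ell\alpha_\ell=1$. It satisfies $(\widehat\Phi_\theta^t)^*\omega=e^{\gamma t}\omega$ for the canonical form $\omega$ and all parameters [1, Theorem 1].

In our positive results $\alpha_\ell=1/L$, and the closed-form Hamiltonian terms of [1] are set to zero. The potentials $\widetilde A_\ell(q;t,\xi)$ and $\widetilde B_\ell(p;t,\xi)$ are networks with one hidden layer and a smooth non-polynomial activation. They take $\xi$ as an input, which is one of the conditioning options in [1]. Such networks are dense in $C^1$ on compact sets [19, Theorem 4.1]. Our lower bounds allow arbitrary allocations and arbitrary potentials with jointly continuous gradients.

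### 3.3 Trajectory Error and Grids

The error along one whole trajectory is
$$\mathcal E_\theta(z,s)=\max_{0\le t\le T}\big\|\widehat\Phi^t_\theta(z;\xi(s))-\varphi_s^t(z)\big\| .$$
Theorem 2 of [1] makes $\sup_{z\in K}\mathcal E_\theta(z,s)$ small for one $s$ and an unspecified $L$.

A *grid of mesh $\eta$* in $\mathbb R^n$ is a union $Z$ of hyperplanes $\{x_r=o_r+k\eta\}$, with $1\le r\le n$, $k\in\mathbb Z$ and arbitrary offsets $o_r$. We write $Z_\delta$ for its open $\delta$-neighborhood.

## 4 Methodology: An Encoder Block and a Decoder Block

### 4.1 Removing the Scalings

A *core* of depth $L$ is a family of maps
$$S^t_\xi=W(f_L,g_L)\circ\cdots\circ W(f_1,g_1).$$
Its potentials depend on $(t,\xi)$, vanish at $t=0$, and are jointly continuous together with their spatial gradients. Each $S^t_\xi$ is a volume-preserving homeomorphism. The following is a form of the commutation argument in [1].

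**Lemma 1 (Reduction to cores).** *Every CoSynFlow equals $C_{e^{\gamma t}}\circ S^t_\xi$ for a core of the same depth. Conversely, for every core, $C_{e^{\gamma t}}\circ S^t_\xi$ is a limit of CoSynFlows of the same depth, uniformly for $(z,t,\xi)$ in compact sets.*

### 4.2 Moving Rigid Cubes

Consider unit cubes indexed by a finite set $\mathcal J$. The first block will translate cube $j$, slightly trimmed, to a center $(u_j,n_j)$, where the addresses $u_j$ are well separated. The three shears of the second block will then translate it as follows:
$$(u_j,n_j)\mapsto(u_j,y_j)\mapsto(x_j,y_j)\mapsto(x_j,v_j),\qquad y_j=v_j+k_j .$$
We call $(x_j,v_j)$ the *position* of the cube, $k_j$ its *key*, and the collection $(x_j,v_j,k_j)_{j\in\mathcal J}$ a *state*.

The middle shear must identify a cube from its momentum alone. The last shear acts in the same way on cubes whose $q$-projections overlap. We therefore call a state *admissible* if, for all $i\ne j$,
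$$\|y_i-y_j\|\ge1,\qquad\text{and}\qquad \|x_i-x_j\|\ge1\ \text{ or }\ k_i=k_j. \tag{2}$$

### 4.3 Continuous Rearrangement

A *placement* is an injective map $\pi:\mathcal J\to\mathbb Z^{2d}$. Given a large integer $M$, its *standard state* has $(x_j,v_j)=\pi(j)$ and $k_j=Mx_j$. Linear interpolation between two standard states generally violates (2). The next lemma supplies a path that does not.

**Lemma 2 (Routing).** *Let $d\ge2$, and let $\pi,\pi'$ be placements with $\|\pi(j)-\pi'(j)\|\le R$ for all $j$. For all large $M$, their standard states are joined by a continuous path of admissible states along which*
$$\|(x_j,v_j)-\pi(j)\|\le R+4\qquad\text{for all }j.$$

## 5 Theoretical Guarantees

Theorem 1 is the main result. Theorem 2 combines it with uniform approximation, and Theorem 3 shows that its depth and its restriction on $d$ are optimal. Complete proofs are in the appendix.

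**Theorem 1 (Two blocks suffice).** *Let $d\ge2$, let $T$ be a horizon and let $\varepsilon>0$. For every sufficiently large $m$ there is $\eta>0$ with the following property. For each grid $Z$ of mesh $\eta$ in $\mathbb R^{2d}\times\mathbb R^{m+1}$ there is a constant $C_0$ such that, for every $\delta>0$, some CoSynFlow of depth $L=2$ satisfies*
$$\mathcal E_\theta(z,s)<\varepsilon\quad\text{if }(z,\xi(s))\notin Z_\delta,\qquad\qquad \mathcal E_\theta(z,s)\le C_0\quad\text{in all cases}, \tag{3}$$
*for $(z,s)\in K\times\mathcal S$.*

The constant $C_0$ does not depend on $\delta$, and the grid can be translated freely. These two facts give statements with no exceptional set.

**Corollary 1 (Three forms of universality).** *Let $d\ge2$, let $T$ be a horizon and let $\varepsilon>0$. The following hold with depth $L=2$.*

*(a) If each coordinate projection of $K$ is nowhere dense, then for each $s\in\mathcal S$ there are parameters with*
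$$\sup_{z\in K}\ \sup_{t\in[0,T]}\|\widehat\Phi_\theta^t(z)-\varphi_s^t(z)\|<\varepsilon .$$
*Every compact set has a compact subset of this kind whose complement in it has arbitrarily small volume. The subset does not depend on $H,\gamma,T$ or $\varepsilon$.*

*(b) For every Borel probability measure $\mu$ on $K\times\mathcal S$ and every $1\le r<\infty$,*
$$\inf_\theta\int\mathcal E_\theta^{\,r}\,d\mu=0 .$$

*(c) There are finitely many parameter vectors $\theta_i$ and probability weights $w_i$ with*
$$\sup_{s\in\mathcal S}\ \sup_{z\in K}\ \sum_iw_i\,\mathcal E_{\theta_i}(z,s)<\varepsilon .$$

In (c), choosing $\theta_i$ with probability $w_i$ gives an exactly conformal symplectic flow with small expected error on every trajectory of every system.

*Proof sketch.* Hall's theorem replaces $\psi_s^t$ by a placement at finitely many times. Lemma 2 joins consecutive placements, and the second block realizes the resulting path. Spreading the destinations slightly keeps the gradients of its potentials bounded independently of $\delta$. Systems with nearby descriptors share a path.

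**Theorem 2 (Uniform initial interval).** *Let $d\ge2$, let $T_0$ be a horizon and let $\varepsilon>0$. There is a depth $L$ such that, for every horizon $T>T_0$, the conclusion of Theorem 1 holds with CoSynFlows of depth $L$ that also satisfy*
$$\sup_{s\in\mathcal S}\ \sup_{z\in K}\ \sup_{t\in[0,T_0]}\big\|\widehat\Phi^t_\theta(z;\xi(s))-\varphi_s^t(z)\big\|<\varepsilon. \tag{4}$$

For one system, (4) alone is the conclusion of [1, Theorem 2].

*Proof sketch.* A splitting scheme gives (4) and is frozen after time $T_0$. Two more blocks equal the identity until $T_0$ and supply the rest of the motion afterwards.

**Theorem 3 (Optimality).** *Let $\gamma\le0$.*

*(a) Let $d\ge1$ and $H=\frac12p\cdot p+V(q)$ with $V$ smooth. Suppose that $D^3V(q_0)\neq0$ at some interior point $(q_0,p_0)$ of $K$. For all sufficiently small $t>0$, the map $\varphi^t$ is not a limit in Lebesgue measure on $K$ of CoSynFlow maps of depth one.*

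*(b) Let $d=1$ and $H=\frac12(p^2+\nu^2q^2)$ with $\Omega=\sqrt{\nu^2-\gamma^2/4}>0$. For every $T$ and any two distinct initial conditions there is $\varepsilon>0$ such that a CoSynFlow with $\mathcal E_\theta<\varepsilon$ at both has*
$$L\ge\frac{\Omega T}{2\pi}-2 .$$

*Proof sketch.* A single block satisfies an identity relating it to its inverse. The identity survives convergence in measure, and the true flow violates it at order $t^4$. In the plane, each shear turns the segment between two points by less than $\pi$.

## 6 Conclusion

For $d\ge2$, the least depth at which CoSynFlow follows whole trajectories outside arbitrarily thin sets is exactly two. This depth serves every compact family of systems, every horizon and every accuracy. Whether a depth independent of the accuracy suffices for (4) is not settled here.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $\kappa_\ell=\exp\big(\gamma t(\alpha_1+\cdots+\alpha_{\ell-1}+\alpha_\ell/2)\big)$. We have
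$$C_\kappa^{-1}P_fC_\kappa=P_{f/\kappa},\qquad C_\kappa^{-1}Q_gC_\kappa=Q_{g(\kappa\,\cdot)/\kappa}.$$
Moving all scalings to the left gives $\widehat\Phi^t_\theta=C_{e^{\gamma t}}\circ S^t_\xi$, where
$$f_\ell(q)=-\frac{t}{2\kappa_\ell}\widetilde A_\ell(q),\qquad g_\ell(p)=\frac t{\kappa_\ell}\widetilde B_\ell(\kappa_\ell p). \tag{5}$$

Conversely, take a core and replace $t$ in it by $\max(t-\sigma,0)$. For small $\sigma$, this changes the core arbitrarily little on a given compact set. The potentials now vanish near $t=0$, so (5) defines functions $\widetilde A_\ell,\widetilde B_\ell$ that are continuous together with their spatial gradients. Mollify them and approximate the results by networks in $C^1$ on large compact sets. Every shear converges locally uniformly, and hence so does the composition. ∎

### A.2 Proof of Lemma 2

All positions used below have norm at most $N=\max_j\|\pi(j)\|+R+4$. Take $M\ge2N+1$.

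*Spreading.* Apply a strictly increasing map $\mathbb Z\to\mathbb Z$ to each of the $2d$ coordinates of a placement, and interpolate linearly between the two standard states. Coordinate differences that vanish remain zero, and all others remain at least one in absolute value.

If $x_i\ne x_j$, then $\|x_i-x_j\|\ge1$ and $\|y_i-y_j\|\ge M-2N\ge1$. If $x_i=x_j$, the keys agree and $\|y_i-y_j\|=\|v_i-v_j\|\ge1$. So this path is admissible.

*Moving one cube to a vacant site.* Suppose cube $j$ is at $w$ and the site $w'$ is vacant. Spread coordinate $r$ by
$$n\mapsto n+\operatorname{sgn}(n-w_r)+\operatorname{sgn}(n-w'_r),\qquad 1\le r\le 2d.$$
Every site moves by at most two. Let $(a,b)$ and $(a',b')$ be the images of $w$ and $w'$. Each coordinate of any other cube now either equals the corresponding coordinate of $(a,b)$ or differs from it by at least two. The same holds for $(a',b')$. We keep the other cubes fixed and move cube $j$ in three legs. Write $\mathbf 1=(1,\ldots,1)$.

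First, move its position linearly to $(a+\mathbf 1,b+\mathbf 1)$, keeping the key $Ma$. Let $i\ne j$. If $x_i=a$, the keys agree and $\|v_i-b\|\ge2$, so $\|y_i-y_j\|\ge1$ throughout. If $x_i\neq a$, then $\|x_i-a\|\ge2$, so $\|x_i-x_j\|\ge1$ and $\|y_i-y_j\|\ge2M-2N\ge1$. Thus (2) holds.

At the end of this leg, every coordinate $r\le d$ satisfies
$$|x_{i,r}-x_{j,r}|\ge1\quad\text{and}\quad|y_{i,r}-y_{j,r}|\ge1\qquad\text{for all }i\ne j. \tag{6}$$
The first inequality holds because the integer $x_{i,r}$ differs from $a_r+1$. For the second, if $x_{i,r}=a_r$ the difference is the nonzero integer $v_{i,r}-b_r-1$. Otherwise its absolute value is at least $M-2N$. For the same reasons, (6) holds in every coordinate when $(x_j,v_j,k_j)=(a'+\mathbf 1,b'+\mathbf 1,Ma')$.

Second, for $r=1,\ldots,d$ in turn, move $(x_{j,r},v_{j,r},k_{j,r})$ linearly from $(a_r+1,b_r+1,Ma_r)$ to $(a_r'+1,b_r'+1,Ma_r')$. Since $d\ge2$, at each moment some other coordinate is at rest and satisfies (6). This implies (2).

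Third, run the first leg backwards at $(a',b')$. This is admissible because that site is vacant. Then undo the spreading.

During the whole move, the other cubes stay within two of their sites. Cube $j$ stays within three of the coordinate box spanned by $w$ and $w'$.

*The general case.* We reduce the number of cubes that are not yet at their destinations under $\pi'$. If one of them has a vacant destination, move it there.

Otherwise, since $\pi'$ is injective, there is a cycle $j_1,\ldots,j_n$ of misplaced cubes in which each destination is occupied by the next cube. Spread by adding one to every first coordinate larger than that of $j_1$. This creates a vacant site next to $j_1$. Park $j_1$ there, and move $j_n,j_{n-1},\ldots,j_2,j_1$ successively to their spread destinations. Each destination is vacant when it is needed. Finally, undo the spreading.

Each cube $j$ always stays within four of the box spanned by $\pi(j)$ and $\pi'(j)$, and hence within $R+4$ of $\pi(j)$. ∎

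### A.3 Proof of Theorem 1 and Corollary 1

**Lemma 3 (Sensors).** *Let $F$ be a continuous map from $\mathcal S$ to a metric space, and let $\varepsilon>0$. There are $m_0$ and $\eta_0>0$ such that, for $m\ge m_0$, the bound $\|\xi(s)-\xi(s')\|\le\eta_0$ implies $\operatorname{dist}(F(s),F(s'))<\varepsilon$.*

*Proof.* Otherwise there are pairs $s_m,s_m'$ whose $m$-sensor descriptors differ by at most $1/m$ and whose images are at least $\varepsilon$ apart. Pass to convergent subsequences. The two limits have the same $\gamma$, and their Hamiltonians agree on a dense set. So the limits coincide, which contradicts the continuity of $F$. ∎

**Proposition 1 (Volume-preserving paths).** *Let $d\ge2$. Let $\psi_s^t$, for $(t,s)\in[0,T]\times\mathcal S$, be any jointly continuous family of volume-preserving injections of a compact neighborhood $K_1$ of $K$ into $\mathbb R^{2d}$, with $\psi_s^0=\mathrm{id}$. Then the statement of Theorem 1 holds for cores of depth two, with $\max_t\|S^t_{\xi(s)}(z)-\psi^t_s(z)\|$ in place of $\mathcal E_\theta(z,s)$.*

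*Proof.* Take $\eta\le\varepsilon/20$ so small that every cube of side $\eta$ meeting $K$ lies in $K_1$, and its image under every $\psi_s^t$ has diameter at most $\varepsilon/20$. In Steps 1 to 4 we fix $s$, omit it from the notation, and use only the part of the grid in $\mathbb R^{2d}$.

Conjugation by a translation or a dilation takes shears to shears. We may therefore change units so that the grid cubes are unit cubes centered at integer points. The tolerance becomes $10D$, where $D=\varepsilon/(10\eta)\ge2$, and images of cubes have diameter at most $D/2$.

Let $\mathcal J\subset\mathbb Z^{2d}$ be the set of centers of the cubes $\square_j$ that meet $K$. We measure $\delta$ in the new units and assume $\delta<1/2$. The *trimmed cube* $j$ is $\{z:\|z-j\|\le\frac12-\delta\}$.

*Step 1: a path of states.* Choose times $0=t_0<\cdots<t_I=T$ with $\|\psi^t-\psi^{t_l}\|\le D$ on $K_1$ for $t\in[t_l,t_{l+1}]$.

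The image under $\psi^{t_l}$ of any $k$ of the cubes has volume $k$, so it meets at least $k$ grid cubes. By Hall's marriage theorem, there is a placement $\pi_l$ such that the cube centered at $\pi_l(j)$ meets $\psi^{t_l}(\square_j)$ for every $j$. We take $\pi_0(j)=j$. Then
$$\|\pi_l(j)-\psi^{t_l}(z)\|\le D\quad(z\in\square_j),\qquad\|\pi_{l+1}(j)-\pi_l(j)\|\le3D. \tag{7}$$

Lemma 2 joins consecutive standard states. All positions on these paths are bounded by an integer $N$ that does not depend on $M$. Fix $M\ge2N+1$ large enough for all the paths, and fix $\lambda\in(1,2)$ with $(\lambda-1)N\le\frac12$. Nothing chosen so far depends on $\delta$.

*Step 2: the first block.* For integers $a,b\in[-N,N]$, put
$$n(a,b)=b+Ma,\qquad u(a,b)=2n(a,b)+c,$$
with $c$ so large that $u\ge2N+2$. The values of $n$ are distinct integers, and the values of $u$ are at least two apart.

Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $(-\frac12,\frac12)$, and equal to one on $[-\frac12+\delta,\frac12-\delta]$. For $\rho\in[1,\lambda]$, define functions of one variable, vanishing at the origin, by
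$$F_\rho'(x)=\sum_a\rho Ma\,\chi(x-\rho a)-\sum_{a,b}(\rho-1)\,n(a,b)\,\chi(x-u(a,b)),$$
$$G_\rho'(x)=\sum_{a,b}\big(u(a,b)-\rho a\big)\,\chi(x-\rho\,n(a,b)).$$
In each formula the bumps have disjoint supports. Extend these functions to $\mathbb R^d$ by summing over the coordinates. Their gradients are bounded independently of $\delta$.

Each shear of $W(F_1,G_1)$ translates each trimmed cube. In every coordinate plane, the center moves by
$$(a,b)\mapsto(a,n)\mapsto(u,n)\mapsto(u,n).$$
Write $(u_j,n_j)\in\mathbb R^{2d}$ for the resulting center of cube $j$. The shears of $W(-F_\rho,-G_\rho)$ translate it further by
$$(u,n)\mapsto(u,\rho n)\mapsto(\rho a,\rho n)\mapsto(\rho a,\rho b). \tag{8}$$

*Step 3: the second block.* Fix a smooth $\beta:\mathbb R^d\to[0,1]$ that equals one near $\{\|x\|\le\frac12\}$ and is supported in $\{\|x\|<\lambda/2\}$. Order $\mathcal J$. Given centers $c_j$ and vectors $w_j$, put
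$$\Lambda[c_j;w_j](x)=\sum_j\beta(x-c_j)\prod_{i<j}\big(1-\beta(x-c_i)\big)\;w_j\cdot x .$$

Suppose that $w_i=w_j$ whenever $\|c_i-c_j\|<\lambda$. Near the unit cube centered at $c_j$, only indices with $\|c_i-c_j\|<\lambda$ contribute. Their weights sum to $1-\prod_i(1-\beta(x-c_i))=1$. So the gradient equals $w_j$ on that cube.

For a state on the paths of Step 1, define
$$f_2=\Lambda[u_j;\lambda y_j-n_j]+\Lambda[\lambda x_j;-\lambda k_j],\qquad g_2=\Lambda[\lambda y_j;\lambda x_j-u_j]. \tag{9}$$
Each term meets the condition above, by (2) and because $\|u_i-u_j\|\ge2$ for $i\neq j$. The two terms of $f_2$ have disjoint supports, since $u\ge2N+2$, $\|x_j\|\le N$ and $\lambda<2$. Hence $W(f_2,g_2)$ translates cube $j$ by
$$(u_j,n_j)\mapsto(u_j,\lambda y_j)\mapsto(\lambda x_j,\lambda y_j)\mapsto(\lambda x_j,\lambda v_j). \tag{10}$$
The potentials (9) and their gradients depend continuously on the state. They are bounded along the paths and do not depend on $\delta$.

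*Step 4: dependence on time.* A core must start from zero potentials. We reach (9) in three stages.

1. Use $W(-\sigma F_1,-\sigma G_1)\circ W(\sigma F_1,\sigma G_1)$ with $\sigma$ rising from $0$ to $1$. This map is the identity. From then on, the first block stays equal to $W(F_1,G_1)$.
2. Use $W(-F_\rho,-G_\rho)$ as the second block, with $\rho$ rising from $1$ to $\lambda$.
3. Interpolate linearly from $(-F_\lambda,-G_\lambda)$ to the potentials (9) for the standard state of $\pi_0$. For this state, (10) coincides with (8) at $\rho=\lambda$. The two pairs therefore have the same gradients on the successive images of each trimmed cube, and so do all their convex combinations.

During $[t_0,t_1]$, run these stages and then follow the path from $\pi_0$ to $\pi_1$ using (9). During each later interval $[t_l,t_{l+1}]$, follow the path from $\pi_l$ to $\pi_{l+1}$. This defines a core of depth two whose potentials have gradients bounded independently of $\delta$.

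For $z$ in the trimmed cube $j$ and $t\in[t_l,t_{l+1}]$, we have
$$S^t(z)=z-j+\rho\,(x_j,v_j),\qquad 1\le\rho\le\lambda,\qquad\|(x_j,v_j)-\pi_l(j)\|\le3D+4 .$$
Together with (7) and the choice of the $t_l$, this gives
$$\|S^t(z)-\psi^t(z)\|\le\tfrac12+\tfrac12+(3D+4)+D+D<10D .$$

*Step 5: dependence on the system.* Return to the original units, and apply Lemma 3 to the map $s\mapsto\psi_s\in C(K\times[0,T];\mathbb R^{2d})$. We may assume $m\ge m_0$ and $\eta\le\eta_0$.

Only finitely many grid cubes in $\mathbb R^{m+1}$ meet $\xi(\mathcal S)$. For each of them, choose a system whose descriptor lies in it, and construct its core as above. Multiply its potentials by a continuous function of $\xi$ with values in $[0,1]$, supported inside that cube and equal to one at distance at least $\delta$ from its boundary. Add the resulting potentials over the cubes.

The gradients remain bounded independently of $\delta$, which gives $C_0$. If $(z,\xi(s))\notin Z_\delta$, the resulting core is that of the chosen system, so its error for $s$ is below $2\varepsilon$. Starting from $\varepsilon/2$ completes the proof. ∎

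**Proof of Theorem 1.** Apply Proposition 1 to the family (1) with tolerance $\varepsilon/2$. Since $C_{e^{\gamma t}}$ is $1$-Lipschitz, $C_{e^{\gamma t}}\circ S^t_\xi$ approximates $\varphi_s^t$ with the same bounds. By Lemma 1, a CoSynFlow of depth two is within $\varepsilon/2$ of this map on $K\times[0,T]\times\xi(\mathcal S)$. ∎

**Proof of Corollary 1.** (a) Apply Theorem 1 to $\{s\}$. In each coordinate, the offsets for which the grid meets $K\times\{\xi(s)\}$ form a locally finite union of closed nowhere dense sets. So some grid misses this compact set, and then so does $Z_\delta$ for small $\delta$.

For the subset, remove from the given compact set an open set of small volume that contains every hyperplane on which one coordinate has a fixed rational value.

(b) Only countably many coordinate hyperplanes have positive mass under the image of $\mu$ in $\mathbb R^{2d}\times\mathbb R^{m+1}$. Choose a grid of mass zero. By (3),
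$$\int\mathcal E_\theta^{\,r}\,d\mu\le\varepsilon^r+C_0^{\,r}\,\mu\{(z,\xi(s))\in Z_\delta\}.$$
The last term tends to zero with $\delta$, and $\varepsilon$ is arbitrary.

(c) Suppose the convex hull of the functions $\mathcal E_\theta$ misses the open convex set $\{f:\max f<\varepsilon\}$ in $C(K\times\mathcal S)$. The Hahn–Banach theorem gives a nonzero separating functional. It is bounded above on the latter set, so it is positive. After normalization, it is a probability measure $\mu$ with $\int\mathcal E_\theta\,d\mu\ge\varepsilon$ for all $\theta$. This contradicts (b). ∎

### A.4 Proof of Theorem 2

Let $\psi_s^t$ be the family (1), and let $K_1$ be a compact neighborhood of $K$ for the horizon $T_0$.

*A uniform core.* We claim that for each $\kappa>0$, some core $R^t_\xi$ satisfies
$$\|R^t_{\xi(s)}(z)-\psi_s^t(z)\|<\kappa\qquad\text{on }K_1\times[0,T_0]\times\mathcal S. \tag{11}$$

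Take a closed ball $\mathcal B$ whose interior contains all $\varphi_s^t(K_1)$ with $t\le T_0$. Apply Lemma 3 to $s\mapsto H\in C^1(\mathcal B)$, and cover $\xi(\mathcal S)$ by finitely many open balls of radius $\eta_0$ centered at descriptors. Approximate the corresponding Hamiltonians by polynomials and combine these by a partition of unity in $\xi$.

This gives a polynomial $G_\xi$ of bounded degree, with coefficients continuous in $\xi$, such that $G_{\xi(s)}$ is as close as we wish to $H$ in $C^1(\mathcal B)$, uniformly in $s$. The Hessians of the Hamiltonians in $\mathcal S$ are uniformly bounded on $\mathcal B$. By Gronwall's inequality, it is enough to approximate the flow of $e^{-\gamma t}G_\xi(q,e^{\gamma t}p)$.

Powers of the linear forms in any nonempty open set span the polynomials. Hence
$$e^{-\gamma t}G_\xi(q,e^{\gamma t}p)=\sum_ic_i(t,\xi)\,(a_i\cdot q+b_i\cdot p)^{n_i},$$
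a finite sum with continuous $c_i$ and $b_i\ne0$. Choose a symmetric matrix $A_i$ with $A_ib_i=a_i$, and put $f_i(q)=\frac12q\cdot A_iq$. With its coefficient frozen, the $i$-th term has time-$h$ flow
$$P_{-f_i}\circ Q_{hc_i(b_i\cdot p)^{n_i}}\circ P_{f_i}.$$

Composing these flows gives a consistent one-step method, the Lie–Trotter scheme. With $k$ steps of size $t/k$, it converges uniformly in $(z,t,s)$ as $k\to\infty$, by the discrete Gronwall inequality. Each shear is a block, since $P_f=W(f/2,0)$ and $Q_g=W(0,g)$.

Fix a large $k$, and then multiply every $f_i$ by $\min(t/\sigma,1)$ with $\sigma$ small. All potentials now vanish at $t=0$. The map changes only for $t\le\sigma$, where it stays close to the identity. This proves (11).

*Choice of the depth.* Choose $a>0$ such that $K_1$ contains the $3a$-neighborhood of $K$, and
$$\|\psi_s^t(z)-\psi_s^t(z')\|<\varepsilon/4\qquad\text{for }z\in K,\ \|z-z'\|\le2a,\ t\le T_0 .$$
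The minimum of the left side over these $z,t$, all $s$, and $\|z-z'\|=a$ is positive. Take $\kappa$ below this minimum, so that also $\kappa<\varepsilon/4$. Let $R$ satisfy (11), and let $L$ be its depth plus two. This choice does not involve $T$.

*Extension to $T$.* Put $R^t=R^{T_0}$ for $t\ge T_0$, and define
$$\vartheta_s^t=(R^t_{\xi(s)})^{-1}\circ\psi_s^t .$$
Let $z\in K$ and $t\le T_0$. On the boundary of the ball of radius $a$ about $z$, the straight homotopy from $\psi_s^t$ to $R^t_{\xi(s)}$ avoids $\psi_s^t(z)$. By invariance of the Brouwer degree, $R^t_{\xi(s)}$ takes this value inside the ball. Thus $\|\vartheta_s^t(z)-z\|<a$.

By compactness there is $T_1\in(T_0,T)$ such that this inequality holds up to time $T_1$, and $\|\psi_s^t-\psi_s^{T_0}\|<\varepsilon/4$ on $K$ for $t\in[T_0,T_1]$.

The family $\vartheta_s^t$ satisfies the hypotheses of Proposition 1 on a neighborhood of $K$. Choose $b\in(0,a]$ such that $R^t_{\xi(s)}$ maps points within $b$ of $\vartheta^t_s(z)$ to points within $\varepsilon/2$ of $\psi_s^t(z)$, for all $z\in K$, $t\le T$ and $s$. Let $S$ be the core that Proposition 1 gives for tolerance $b$, with at least as many sensors as $R$ uses.

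Let $\tau(t)$ equal $0$ on $[0,T_0]$, equal $t$ on $[T_1,T]$, and be linear in between. Consider the core $R^t\circ S^{\tau(t)}$ of depth $L$.

- For $t\le T_0$ it equals $R^t$, so its error is below $\varepsilon/4$ on all of $K\times\mathcal S$.
- For $t\ge T_1$ its error outside $Z_\delta$ is at most $\varepsilon/2$, by the choice of $b$.
- For $T_0\le t\le T_1$ and outside $Z_\delta$, the point $S^{\tau(t)}(z)$ is within $2a$ of $z$. The error is below $\kappa+\varepsilon/4+\varepsilon/4<3\varepsilon/4$.

The values of $S$ on $K$ are bounded independently of $\delta$, and $R$ is fixed and continuous. So the error is everywhere bounded independently of $\delta$. Composing with $C_{e^{\gamma t}}$ and applying Lemma 1 gives (3) and (4). ∎

### A.5 Proof of Theorem 3

**(a)** *An identity for one block.* A map of depth one has the form $\Phi=C_c\circ W(f,g)\circ C_c$ with $c^2=e^{\gamma t}$. Write $\Phi(q,p)=(\bar q,\bar p)$ and $y=cp+\nabla f(q)$.

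For the input $(q,p+v)$, the middle shear acts at momentum $y+cv$. It acts at the same momentum for the preimage of $(\bar q,\bar p+c^2v)$. In both cases the position changes by $\nabla g(y+cv)$. Using a subscript $q$ for the position component, we obtain
$$\Phi_q\big(z+(0,v)\big)+(\Phi^{-1})_q\big(\Phi(z)+(0,e^{\gamma t}v)\big)=q+\Phi_q(z). \tag{12}$$

*Passage to the limit.* Suppose that such maps $\Phi_n$ converge in measure to $\varphi^t$ on a closed ball $\mathcal B\subset K$ centered at $z_0=(q_0,p_0)$. There are Borel sets $G_n\subset\mathcal B$ with $|\mathcal B\setminus G_n|\to0$ and $\sup_{G_n}\|\Phi_n-\varphi^t\|\to0$.

Both $\Phi_n$ and $\varphi^t$ multiply volume by $e^{d\gamma t}$. The sets $\Phi_n(G_n)$ lie in shrinking neighborhoods of the compact set $\varphi^t(\mathcal B)$, and their volumes tend to its volume. Therefore $|\varphi^t(\mathcal B)\setminus\Phi_n(G_n)|\to0$.

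Fix $v$ so small that $z_0+(0,v)$ is interior to $\mathcal B$ and $w=\varphi^t(z_0)+(0,e^{\gamma t}v)$ is interior to $\varphi^t(\mathcal B)$. In any sufficiently small ball about $z_0$, each of the conditions
$$z\in G_n,\qquad z+(0,v)\in G_n,\qquad \Phi_n(z)+(0,e^{\gamma t}v)\in\Phi_n(G_n)$$
fails only on a set of volume $o(1)$. For the third condition, we use again that $\Phi_n$ multiplies volume by a fixed constant.

Choose $z_n\to z_0$ satisfying all three, and write $\Phi_n(z_n)+(0,e^{\gamma t}v)=\Phi_n(z_n')$ with $z_n'\in G_n$. Then $\varphi^t(z_n')\to w$, so $z_n'\to\varphi^{-t}(w)$. Consequently (12) holds for $\varphi^t$ at $z_0$, for all small $v$.

*Failure for the true flow.* Choose $v$ with $X(q_0)\ne0$, where $X(q)=D^2(\nabla V)(q)[v,v]$. Put $h(t,z)=\partial_p^2\varphi_q^t(z)[v,v]$. Differentiating the limiting identity twice along $v$ gives
$$h(t,z_0)+e^{2\gamma t}h(-t,\varphi^t(z_0))=0. \tag{13}$$

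The position solves $\ddot q=\gamma\dot q-\nabla V(q)$, and its first variation is $tv+O(t^2)$. Its second variation therefore solves
$$\ddot h=\gamma\dot h-\nabla^2V\,h-t^2X(q)+O(|t|^3),\qquad h(0)=\dot h(0)=0,$$
where $X$ is evaluated at the initial position. Hence $h(t,z)=-\frac{t^4}{12}X(q)+O(|t|^5)$, locally uniformly in $z$ and for both signs of $t$.

The left side of (13) is thus $-\frac{t^4}6X(q_0)+O(t^5)$. It is nonzero for small $t>0$, a contradiction.

**(b)** Let $w(t)$ be the difference of the two true trajectories. It solves the linear equation and never vanishes. Writing $w=(q,p)$, its angular velocity is
$$-\frac{\nu^2q^2-\gamma qp+p^2}{q^2+p^2}<0,$$
and it makes one half-turn in each time interval of length $\pi/\Omega$. By time $T$ it has turned by more than $\Omega T-\pi$.

Let $\widehat w(t)$ be the difference of the two predictions. For small $\varepsilon$, the angle between $\widehat w(t)$ and $w(t)$ stays below $\pi/2$, and $\widehat w(0)=w(0)$. So $\widehat w$ turns by more than $\Omega T-3\pi/2$.

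By Lemma 1, after merging adjacent shears, the network consists of $2L+1$ shears and one positive scaling. None of these maps reverses the direction of the difference of two distinct points. Indeed, a shear preserves one coordinate of the difference, and preserves both if that coordinate is zero. A positive scaling preserves the signs of both coordinates.

Each factor therefore turns the difference by an angle in $(-\pi,\pi)$ that is continuous in $t$ and zero at $t=0$. The total turning of $\widehat w$ is the sum of these angles. Thus $(2L+2)\pi>\Omega T-3\pi/2$, which gives the bound. ∎
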